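# On the Exact Rate of Stochastic AdaGradNorm on $\mathbb R^d$: General Noise Tails, Weak Smoothness and the Price of Quasar Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Nguyen, Ene and Nguyen showed that unprojected Stochastic AdaGradNorm has expected average function gap $\mathrm{polylog}(T)/\sqrt T$ on smooth quasar convex functions with sub-Weibull noise. Recent lower bounds show that one logarithm is necessary and that bounded variance gives no uniform convergence. We characterize the finite-variance noise tails for which the worst-case gap tends to zero, and for all of them we determine the rate up to universal constants. The upper bounds need only weak smoothness, while the lower bounds use functions with Lipschitz gradients. For sub-Weibull noise of order $\theta$, the rate is $(\log T)^{\max\{1,2\theta\}}/\sqrt T$. For noise with a bounded $p$-th moment, it is $T^{1/p-1/2}$ on convex functions when $p>2$, and $T^{2/p-1/2}$ on quasar convex functions when $p>4$. Both thresholds are sharp, so the algorithm is polynomially slower on star-convex functions than on convex ones.

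## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) and its scalar version AdaGradNorm compute their stepsizes from the observed gradients. They are usually run without projection and with the current stochastic gradient in the denominator. The update is then biased, and no constraint limits how far the bias can carry the iterates.

Liu et al. (2023a) obtained explicit function value guarantees for AdaGradNorm in this setting. Their main stochastic result, Theorem 3.5, assumes quasar convexity, smoothness and sub-Weibull noise of order $\theta$. Its proof bounds the expected average gap by
$$
O\Big((\log T)^{\theta+\frac12+\max\{1,2\theta\}}\big/\sqrt T\Big).
$$
Under weak smoothness, their Theorem A.9 controls only the expected square root of the gap.

Ou and Wang (2026) proved lower bounds for smooth convex functions at the two ends of the noise scale: $\Omega(\log T/\sqrt T)$ for bounded noise and $\Omega(1)$ for bounded variance. These results leave open how much more than a second moment the algorithm needs, what its rate is between the two ends, and whether quasar convexity is as good as convexity.

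### 1.1 Our Contribution

We answer these questions for the unmodified algorithm. The noise enters through one function $Q(n)$, which measures the largest noise that may occur once in $n$ steps. Suppressing the other parameters, the worst-case rates are
$$
\frac{\log T+Q(T)^2}{\sqrt T}\quad\text{(quasar convex)},\qquad\qquad
\frac{\log T+Q(\sqrt T)^2}{\sqrt T}\quad\text{(convex)}
$$
whenever these expressions tend to zero. When one of them does not, neither does the corresponding worst-case gap.

First, Theorem 3.1 strengthens Theorem 3.5 of Liu et al. (2023a). It assumes only weak smoothness, covers general noise tails, and saves a factor $(\log T)^{\theta+1/2}$ in the sub-Weibull case. Second, Theorem 4.1 gives the smaller convex rate by measuring the distance to a growing sublevel set. Finally, Theorems 5.1 and 5.2 give matching lower bounds. The table lists the consequences for standard noise classes.

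| Noise | Liu et al. (2023a) | Quasar convex, this paper | Convex, this paper |
|---|---|---|---|
| bounded | next row, any $\theta>0$ | $\Theta\big(\frac{\log T}{\sqrt T}\big)$ † | $\Theta\big(\frac{\log T}{\sqrt T}\big)$ † |
| sub-Weibull | $O\big(\frac{(\log T)^{\theta+1/2+\max\{1,2\theta\}}}{\sqrt T}\big)$ | $\Theta\big(\frac{(\log T)^{\max\{1,2\theta\}}}{\sqrt T}\big)$ | $\Theta\big(\frac{(\log T)^{\max\{1,2\theta\}}}{\sqrt T}\big)$ |
| $p$-th moment, $p>4$ | not covered | $\Theta(T^{2/p-1/2})$ | $\Theta(T^{1/p-1/2})$ |
| $p$-th moment, $2<p\le4$ | not covered | $\Omega(1)$ | $\Theta(T^{1/p-1/2})$ |
| bounded variance | not covered | $\Omega(1)$ † | $\Theta(1)$ † |

The lower bounds marked †, and hence the sub-Weibull lower bound for $\theta\le1/2$, are due to Ou and Wang (2026).

### 1.2 Related Work

**Adaptive methods for convex problems.** Rates without logarithms are known when the domain or the iterates are assumed bounded (Levy et al., 2018; Ou and Wang, 2026). On $\mathbb R^d$, Li and Orabona (2019) analyze a delayed stepsize. Attia and Koren (2023) treat the standard stepsize and prove high probability bounds, with polylogarithmic factors, under bounded or sub-Gaussian affine noise. Their noise may grow with the gradient, which we do not allow, but it must have light tails. Chezhegov et al. (2025) show that heavy tails lead to poor dependence on the confidence level unless the gradients are clipped.

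**Beyond convexity.** We use the quasar convexity of Hinder et al. (2020). For general nonconvex functions the criterion is the gradient norm (Ward et al., 2020; Faw et al., 2022; Wang et al., 2023; Liu et al., 2023b). Under that criterion AdaGrad converges even for some noise of infinite variance (Liu, 2026). Such bounds do not control the function gap, since a small slope over a long distance can produce a large gap.

**Origins of the techniques.** Predictable proxies for the stepsize go back to Ward et al. (2020). Paying for the bias with telescoping differences of inverse accumulators appears in Liu et al. (2023a) and Wang et al. (2023). Our final self-bounding step follows the former. Attia and Koren (2023) also control the largest distance to a minimizer. Our growing sublevel set is related to the moving comparators of last iterate analyses (Zamani and Glineur, 2023; Liu and Zhou, 2024).

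In the lower bounds, the two ways of leaving the minimizer, a rare correction and a random walk, are those of Ou and Wang (2026, Theorems 3.8 and 3.10). Using a fresh coordinate with a small bump at each step is an idea of Drori and Shamir (2020). We add a second phase that exploits the distance travelled, and a quasar convex function on which bumps can be used.

## 2 Preliminaries

Let $F:\mathbb R^d\to\mathbb R$ be differentiable, with a minimizer $x^*$ and minimum $F^*$. Given a deterministic $x_1$ and $\eta,b_0>0$, **Stochastic AdaGradNorm** receives $g_t=\nabla F(x_t)+\xi_t$ and sets
$$
b_t=\Big(b_0^2+\sum_{i=1}^t\|g_i\|^2\Big)^{1/2},\qquad x_{t+1}=x_t-\frac{\eta}{b_t}g_t .
$$
We write $a^+=\max\{a,0\}$ and
$$
D=\|x_1-x^*\|,\qquad f_t=F(x_t)-F^*,\qquad \Delta_T=\sum_{t=1}^Tf_t .
$$
The symbol $\mathbb E_t$ denotes expectation given the history before $g_t$ is drawn. A sequence is *predictable* if its $t$-th term is determined by that history. For a random variable, $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$. The letters $c,C$ denote positive universal constants.

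We use the following assumptions.

**1. $\gamma$-quasar convexity:** $\langle\nabla F(x),x-x^*\rangle\ge\gamma(F(x)-F^*)$ for all $x$, where $\gamma\in(0,1]$. The case $\gamma=1$ is star-convexity.

**1'. Convexity:** $F$ is convex.

**2. Weak $L$-smoothness:** $\|\nabla F(x)\|^2\le2L(F(x)-F^*)$ for all $x$.

**2'. $L$-smoothness:** $\nabla F$ is $L$-Lipschitz. This implies Assumption 2.

**3. Unbiasedness:** $\mathbb E_t\xi_t=0$.

**4. Tail profile $v$:** for some $v:[0,\infty)\to[0,\infty]$, not identically infinite,
$$
\mathbb E_t\big[((\|\xi_t\|-m)^+)^2\big]\le v(m)\qquad\text{for all }m\ge0\text{ and all }t.
$$

Assumption 4 only records the tails. Every oracle with bounded conditional variance satisfies it with a constant $v$. For real $n>0$, define
$$
Q(n)=\inf_{m\ge0}\big\{m+\sqrt{n\,v(m)}\big\},\qquad \sigma=Q(1).
$$
The function $Q(n)$ is nondecreasing and $Q(n)/\sqrt n$ is nonincreasing. Minkowski's inequality gives $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

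Appendix B.5 shows that, for $n\ge1$, the standard classes have profiles with the following values:

- If $\|\xi_t\|\le\nu$, then $Q(n)=\nu$.
- If $\mathbb E_t\exp((\|\xi_t\|/\nu)^{1/\theta})\le e$ (sub-Weibull noise), then $Q(n)=\Theta_\theta(\nu\log^\theta(en))$.
- If $\mathbb E_t\|\xi_t\|^p\le\nu^p$ with $p\ge2$, then $\nu n^{1/p}\le Q(n)\le2\nu n^{1/p}$.

Each step has length at most $\eta$. Thus, for fixed $T$, the iterates and the gaps $f_t$ are bounded random variables. Under Assumption 2, so are the gradients $\nabla F(x_t)$.

## 3 Convergence of Stochastic AdaGradNorm on $\mathbb R^d$ under $\gamma$-quasar convexity

Fix $T\ge1$ and put
$$
B_0=b_0+\sigma\sqrt T,\qquad
K(n)=\frac{D^2}{\eta}+\eta\log\Big(e+\frac{\sigma\sqrt T}{b_0}+\frac{\eta L}{\gamma b_0}\Big)+\frac{\eta\,Q(n)^2}{b_0^2}.
$$

**Theorem 3.1.** *Under Assumptions 1, 2, 3 and 4, for all $\eta,b_0>0$,*
$$
\mathbb E\Big[\frac{\Delta_T}{T}\Big]\le C\left(\frac{(b_0+\sigma\sqrt T)\,K(T)}{\gamma T}+\frac{L\,K(T)^2}{\gamma^2T}\right).
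$$

Without noise, $Q\equiv0$. The bound is then the deterministic $O(1/T)$ bound of Liu et al. (2023a, Theorem 3.1), up to constants and with $\log(e+\cdot)$ in place of $\log^+$.

The proof splits the normalized step $u_t=g_t/b_t$ into a gradient step, a bias and a bounded martingale difference. Define
$$
a_t=\mathbb E_t\Big[\frac1{b_t}\Big],\qquad \kappa_t=\frac1{b_{t-1}}-a_t\ge0,\qquad e_t=\mathbb E_t\Big[\frac{\xi_t}{b_t}\Big],\qquad z_t=u_t-\mathbb E_tu_t .
$$
The first three sequences are predictable, and
$$
u_t=a_t\nabla F(x_t)+e_t+z_t. \tag{1}
$$
The bias can be large only when the stepsize is expected to decrease.

**Lemma 3.2.** *Under Assumptions 3 and 4, for every $m$ with $v(m)<\infty$,*
$$
\|e_t\|\le2m\kappa_t+\sqrt{v(m)\,a_t\kappa_t}.
$$

*Proof.* Since $0<1/b_t\le a_t+\kappa_t$,
$$
\mathbb E_t|b_t^{-1}-a_t|=2\mathbb E_t(b_t^{-1}-a_t)^+\le2\kappa_t,
\qquad
\mathbb E_t(b_t^{-1}-a_t)^2\le(a_t+\kappa_t)a_t-a_t^2=a_t\kappa_t .
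$$
Unbiasedness gives $e_t=\mathbb E_t[\xi_t(b_t^{-1}-a_t)]$. Use $\|\xi_t\|\le m+(\|\xi_t\|-m)^+$ and apply Cauchy–Schwarz to the second part. ∎

The total expected decrease has moments of every order, whatever the noise. The argument is the classical energy inequality for increasing processes.

**Lemma 3.3.** *The variable $S=b_0\sum_{t=1}^T\kappa_t$ satisfies $\mathbb ES^k\le k!$ for all integers $k\ge1$.*

*Proof.* Since $\kappa_j=\mathbb E_j[b_{j-1}^{-1}-b_j^{-1}]$, telescoping gives $\mathbb E_t\sum_{j=t}^Tb_0\kappa_j\le1$. Also
$$
S^k\le k!\sum_{t_1\le\dots\le t_k}\ \prod_{i=1}^kb_0\kappa_{t_i}.
$$
Take expectations and sum out $t_k$ under $\mathbb E_{t_{k-1}}$, which contributes a factor at most one. Repeat for the remaining indices. ∎

Next define the deterministic quantities
$$
B=\sqrt{B_0^2+2L\,\mathbb E\Delta_T},\qquad \Lambda=\log\frac{eB^2}{b_0^2}.
$$
Assumptions 2–4 give $\mathbb E_t\|g_t\|^2\le2Lf_t+\sigma^2$, and therefore
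$$
\mathbb Eb_T^2\le B^2. \tag{2}
$$
This is our only use of smoothness. The next lemma bounds a weighted sum of gaps in $L^2$, so that (2) suffices to remove the weights. No high probability bound on $b_T$ is needed.

**Lemma 3.4.** *Suppose Assumptions 2–4 hold. Let $D_t,\phi_t,\beta_t$ be bounded, nonnegative and predictable, with $D_1\le D$. Let $w_t$ be predictable vectors with $\|w_t\|\le D_t$. If, for all $t\le T$,*
$$
D_{t+1}^2+\eta a_t\phi_t\le D_t^2+2\eta\beta_tD_t-2\eta\langle z_t,w_t\rangle+\eta^2\|u_t\|^2, \tag{3}
$$
*then*
$$
\mathbb E\sum_{t=1}^T\phi_t\le B\left(\frac{3D^2}{\eta}+12\eta\Big\|\sum_{t=1}^T\beta_t\Big\|_{L^4}^2+94\eta\Lambda\right).
$$

**Lemma 3.5.** *Let $K=K(n)$ for some $n>0$. If $\mathbb E\Delta_T\le240B(K+\eta\Lambda)/\gamma$, then*
$$
\mathbb E\Delta_T\le C\big(B_0K/\gamma+LK^2/\gamma^2\big).
$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.1.* Expand $\|x_{t+1}-x^*\|^2$ and use (1) and Assumption 1. This gives (3) with
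$$
w_t=x_t-x^*,\qquad D_t=\|w_t\|,\qquad \phi_t=2\gamma f_t,\qquad \beta_t=\|e_t\|.
$$
By Lemma 3.2, Cauchy–Schwarz and $a_t\le1/b_0$,
$$
\sum_{t=1}^T\beta_t\le\frac{2mS+\sqrt{Tv(m)S}}{b_0}.
$$
Lemma 3.3 gives $\|S\|_{L^4}\le24^{1/4}$ and $\|\sqrt S\|_{L^4}\le2^{1/4}$. Taking the infimum over $m$, we obtain $\|\sum_t\beta_t\|_{L^4}^2\le20\,Q(T)^2/b_0^2$. Lemma 3.4 now yields
$$
2\gamma\,\mathbb E\Delta_T\le B\Big(\frac{3D^2}{\eta}+\frac{240\,\eta Q(T)^2}{b_0^2}+94\eta\Lambda\Big),
$$
and Lemma 3.5 completes the proof. ∎

## 4 A faster rate for convex minimization on $\mathbb R^d$

Under convexity, the same bound holds with $Q$ evaluated at a time of order $\sqrt T$. Let
$$
N=\frac{b_0T}{b_0+\sigma\sqrt T}.
$$

**Theorem 4.1.** *Under Assumptions 1', 2, 3 and 4, for all $\eta,b_0>0$ and with $\gamma=1$ in the definition of $K$,*
$$
\mathbb E\Big[\frac{\Delta_T}{T}\Big]\le C\left(\frac{(b_0+\sigma\sqrt T)\,K(N)}{T}+\frac{L\,K(N)^2}{T}\right).
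$$
*The same bound holds for $\mathbb EF(\bar x_T)-F^*$, where $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.*

In Section 3, both terms of Lemma 3.2 were added to the distance from $x^*$, and summing the second term cost a factor $\sqrt T$. We now measure the distance to a sublevel set and pay for that term by raising the level. The required increase is quadratic in the bias, so its sum involves only $\sum_t\kappa_t$.

*Proof.* Fix $m$ with $v(m)<\infty$. Let $\mathcal X(\ell)=\{x:F(x)-F^*\le\ell\}$, which is nonempty, closed and convex for $\ell\ge0$. Define the predictable levels
$$
\ell_0=0,\qquad \ell_t=\ell_{t-1}+\delta_t,\qquad \delta_t=\tfrac12\eta\,v(m)\,\kappa_t .
$$
Let $y_t$ be the projection of $x_t$ onto $\mathcal X(\ell_t)$, and put
$$
w_t=x_t-y_t,\qquad D_t=\operatorname{dist}(x_t,\mathcal X(\ell_{t-1})),\qquad \phi_t=(f_t-\ell_t)^+ .
$$
Then $\|w_t\|\le D_t\le\|x_t-x^*\|$. If $\phi_t=0$, then $w_t=0$. Otherwise, convexity gives $\langle\nabla F(x_t),w_t\rangle\ge F(x_t)-F(y_t)$. In both cases,
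$$
\langle\nabla F(x_t),w_t\rangle\ge\phi_t. \tag{4}
$$

We claim that
$$
\|w_t\|^2+2\eta\sqrt{v(m)a_t\kappa_t}\,\|w_t\|\le D_t^2+\eta a_t\phi_t. \tag{5}
$$
This is clear if $\phi_t=0$. Otherwise $f_t=\ell_{t-1}+\delta_t+\phi_t$. Let $y'$ be the projection of $x_t$ onto $\mathcal X(\ell_{t-1})$. By convexity,
$$
F\Big(\frac{\phi_ty'+\delta_tx_t}{\phi_t+\delta_t}\Big)-F^*\le\frac{\phi_t\ell_{t-1}+\delta_tf_t}{\phi_t+\delta_t}=\ell_t .
$$
This point lies at distance $\phi_tD_t/(\phi_t+\delta_t)$ from $x_t$. Hence $D_t\ge(1+\delta_t/\phi_t)\|w_t\|$, and so
$$
D_t^2\ge\|w_t\|^2+\frac{2\delta_t}{\phi_t}\|w_t\|^2 .
$$
On the other hand, the AM–GM inequality gives
$$
2\eta\sqrt{v(m)a_t\kappa_t}\,\|w_t\|\le\eta a_t\phi_t+\frac{\eta v(m)\kappa_t}{\phi_t}\|w_t\|^2=\eta a_t\phi_t+\frac{2\delta_t}{\phi_t}\|w_t\|^2 .
$$
The last two displays prove (5).

Since $y_t\in\mathcal X(\ell_t)$, we have $D_{t+1}\le\|w_t-\eta u_t\|$. Using (1) and (4), and then Lemma 3.2 and (5),
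$$
\begin{aligned}
D_{t+1}^2&\le\|w_t\|^2-2\eta a_t\phi_t+2\eta\|e_t\|\|w_t\|-2\eta\langle z_t,w_t\rangle+\eta^2\|u_t\|^2\\
&\le D_t^2-\eta a_t\phi_t+4\eta m\kappa_tD_t-2\eta\langle z_t,w_t\rangle+\eta^2\|u_t\|^2 .
\end{aligned}
$$
This is (3) with $\beta_t=2m\kappa_t$. Lemma 3.3 gives $\|\sum_t\beta_t\|_{L^4}^2\le20m^2/b_0^2$ and $\mathbb E\ell_T\le\eta v(m)/(2b_0)$. Since $f_t\le\phi_t+\ell_T$, Lemma 3.4 implies
$$
\mathbb E\Delta_T\le\frac{\eta Tv(m)}{2b_0}+B\Big(\frac{3D^2}{\eta}+\frac{240\,\eta m^2}{b_0^2}+94\eta\Lambda\Big).
$$
Now $T=NB_0/b_0\le NB/b_0$, and $m^2+Nv(m)\le(m+\sqrt{Nv(m)})^2$. Taking the infimum over $m$ gives $\mathbb E\Delta_T\le240B(K(N)+\eta\Lambda)$. Lemma 3.5 proves the first claim, and Jensen's inequality gives the second. ∎

**Remark 4.2.** If $v(m)\to0$ as $m\to\infty$, then $Q(n)=o(\sqrt n)$ and the bound in Theorem 4.1 tends to zero. This covers i.i.d. additive noise from any fixed centered law with finite variance. The $\Omega(1)$ example of Ou and Wang (2026) uses a law that changes with $T$, and this feature is therefore necessary.

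**Remark 4.3.** Both theorems allow $b_0$ to depend on $T$. With a bounded $p$-th moment, they give $O(\log T/\sqrt T)$ for $b_0=T^{1/p}$ under quasar convexity, and for $b_0=T^{1/(2p-2)}$ under convexity.

## 5 Matching lower bounds for convex and $\gamma$-quasar convex minimization

Fix $L,\eta,b_0>0$, $\gamma\in(0,1]$ and any profile $v$ with $\sigma>0$. The phrase "for large $T$" means for all $T$ beyond a threshold depending on these data. For real $n\ge1$, let
$$
r(n)=\max\Big\{\sqrt{\log n},\ \min\big\{Q(n)/b_0,\sqrt n\big\}\Big\}.
$$
This function is nondecreasing and is at most $\sqrt n$.

The instances below depend on $T$ and start at $x_1=x^*$. Their oracles use fresh randomness at each call, with a law that depends only on the query point.

**Theorem 5.1.** *For large $T$, there is an instance on $\mathbb R^2$ satisfying Assumptions 1', 2', 3 and 4 such that*
$$
\mathbb E\Big[\frac{\Delta_T}{T}\Big]\ge\mathbb EF(\bar x_T)-F^*\ge c\,\frac{\eta\sigma\,r(N)^2}{\sqrt T}.
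$$

**Theorem 5.2.** *For large $T$, there is an instance on $\mathbb R^{T+1}$ satisfying Assumptions 1, 2', 3 and 4 such that*
$$
\mathbb E\Big[\frac{\Delta_T}{T}\Big]\ge c\,\min\Big\{L\eta^2,\ \frac{\eta\sigma\,r(T)^2}{\gamma\sqrt T}\Big\}.
$$

Both proofs, given in Appendix B, have two phases. In the first, the noise carries the iterate a distance of order $\eta r(n)$ within $n$ steps. In the second, bounded noise enlarges $b_t$ and prevents the iterate from returning.

In the convex instance, the first phase has to overcome the slope that later produces the gap. This limits $n$ to order $\sqrt T$. The quasar convex instance is flat along the route of the first phase and gains height afterwards in other directions. This permits $n$ of order $T$.

To combine the bounds, fix an upper bound on $D$. Let $W_T^{\rm cvx}$ and $W_T^\gamma$ be the suprema of $\mathbb E[\Delta_T/T]$ over convex and $\gamma$-quasar convex instances, respectively, in all dimensions and subject to Assumptions 2–4.

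**Corollary 5.3.** *The following statements hold, and they remain true if Assumption 2 is replaced by 2'. Here $\asymp$ means equality up to universal constant factors for large $T$, where the threshold may also depend on the bound on $D$.*

1. *$W_T^{\rm cvx}\to0$ if and only if $Q(n)=o(n^{1/2})$. In that case,*
$$
W_T^{\rm cvx}\asymp\frac{\eta\sigma}{\sqrt T}\Big(\log T+\frac{Q(b_0\sqrt T/\sigma)^2}{b_0^2}\Big).
$$
*Otherwise $W_T^{\rm cvx}=\Theta(1)$ as $T\to\infty$.*

2. *$W_T^\gamma\to0$ if and only if $Q(n)=o(n^{1/4})$. In that case,*
$$
W_T^\gamma\asymp\frac{\eta\sigma}{\gamma\sqrt T}\Big(\log T+\frac{Q(T)^2}{b_0^2}\Big).
$$

*Proof.* For large $T$, we have $B_0\asymp\sigma\sqrt T$, $N\asymp b_0\sqrt T/\sigma$, $\log N\asymp\log T$ and
$$
K(n)\asymp\eta\big(\log T+Q(n)^2/b_0^2\big).
$$
The monotonicity properties of $Q$ give $Q(N)\asymp Q(b_0\sqrt T/\sigma)$.

Take $n=N$ in part 1 and $n=T$ in part 2. Under the stated growth condition, $K(n)=o(\sqrt T)$, so the term containing $LK(n)^2$ in the upper bound is of lower order. Also $Q(n)/b_0\le\sqrt n$ eventually, so $\eta r(n)^2\asymp K(n)$. The upper and lower bounds therefore agree.

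If the condition in part 1 fails, then $Q(n)/\sqrt n$ has a positive limit, and Theorem 5.1 gives $\Omega(1)$. Theorem 4.1 gives $O(1)$ because $Q(N)^2\le\sigma^2N$ for $N\ge1$. If the condition in part 2 fails, then $\limsup_Tr(T)^2/\sqrt T>0$, and Theorem 5.2 excludes convergence to zero. ∎

## 6 Conclusion and Future Work

We have determined when the worst-case expected gap of Stochastic AdaGradNorm on $\mathbb R^d$ tends to zero, and at what rate. With fixed $\eta$ and $b_0$, no single finite moment gives the rate $\widetilde O(1/\sqrt T)$. Any moment above two gives convergence for convex functions, while star-convex functions need a moment above four. Weak smoothness and smoothness lead to the same vanishing rates.

The lower bounds concern this algorithm and allow the instance to change with the horizon. Our quasar convex example also has dimension $T+1$, and we do not know whether the same separation holds for smooth functions in a fixed dimension. Extending the characterization to noise that grows with the gradient is another natural question.

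## A Missing proofs from Section 3

### A.1 Proof of Lemma 3.4

Set
$$
G=\sum_{t=1}^T\beta_t,\qquad U=\sum_{t=1}^T\|u_t\|^2,\qquad \widehat U_k=\sum_{t=1}^k\mathbb E_t\|u_t\|^2,
$$
$$
J=\max_{k\le T}\Big|\sum_{t=1}^k\langle z_t,w_t\rangle\Big|,\qquad
Y=\max_{0\le k\le T}\Big\{D_{k+1}^2+\eta\sum_{t=1}^ka_t\phi_t\Big\}.
$$
All these variables are bounded. Summing (3) and using $D_t\le\sqrt Y$ gives
$$
Y\le D^2+2\eta G\sqrt Y+2\eta J+\eta^2U. \tag{6}
$$

We first bound $U$ and $\widehat U_T$. Since $\|u_t\|^2=1-b_{t-1}^2/b_t^2$ and $2\log x\le x$,
$$
U\le\log\frac{b_T^2}{b_0^2}\le\log\frac{B^2}{b_0^2}+\frac{b_T}{B}.
$$
By (2), $\|U\|_{L^2}\le\Lambda$. Because $\widehat U_t$ is predictable,
$$
\mathbb E\widehat U_T^2\le2\,\mathbb E\sum_t\widehat U_t\,\mathbb E_t\|u_t\|^2=2\,\mathbb E\sum_t\widehat U_t\|u_t\|^2\le2\,\mathbb E[\widehat U_TU].
$$
Hence $\|\widehat U_T\|_{L^2}\le2\Lambda$.

Write $\bar y=\|Y\|_{L^2}^{1/2}$. Doob's $L^2$ maximal inequality and $\mathbb E_t\|z_t\|^2\le\mathbb E_t\|u_t\|^2$ give
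$$
\mathbb EJ^2\le4\,\mathbb E\sum_tD_t^2\,\mathbb E_t\|u_t\|^2\le4\,\mathbb E[Y\widehat U_T]\le8\Lambda\bar y^2 .
$$
Taking $L^2$ norms in (6) and applying Hölder's inequality,
$$
\bar y^2\le D^2+\eta^2\Lambda+2\eta\big(\|G\|_{L^4}+\sqrt{8\Lambda}\big)\bar y .
$$
The last term is at most $\bar y^2/2+4\eta^2\|G\|_{L^4}^2+32\eta^2\Lambda$. Therefore
$$
\|Y\|_{L^2}\le2D^2+8\eta^2\|G\|_{L^4}^2+66\eta^2\Lambda. \tag{7}
$$

It remains to remove the weights $a_t$. Jensen's inequality for $x\mapsto x^{-1/2}$ gives
$$
a_t^{-2}\le\mathbb E_tb_t^2=b_{t-1}^2+\mathbb E_t\|g_t\|^2\le b_T^2+\sum_{j=1}^T\mathbb E_j\|g_j\|^2 .
$$
Thus $\mathbb E\max_ta_t^{-2}\le2B^2$. Since $\sum_t\phi_t\le\eta^{-1}Y\max_ta_t^{-1}$, Cauchy–Schwarz yields $\mathbb E\sum_t\phi_t\le\sqrt2\,B\|Y\|_{L^2}/\eta$. Substituting (7) proves the lemma. ∎

### A.2 Proof of Lemma 3.5

Let $B_1=B_0+LK/\gamma$ and $\omega=B/B_1$. Since $K\ge\eta$,
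$$
\frac{B_1}{b_0}\le\frac K\eta\Big(1+\frac{\sigma\sqrt T}{b_0}+\frac{\eta L}{\gamma b_0}\Big).
$$
The definition of $K$ and the inequality $\log x\le x$ give $\eta\log(B_1/b_0)\le2K$. Consequently $\eta\Lambda\le K(5+2\log^+\omega)$, and the hypothesis implies
$$
\mathbb E\Delta_T\le\frac{240KB_1}{\gamma}\,\omega\,(6+2\log^+\omega). \tag{8}
$$
Using $B_0\le B_1$ and $LK/\gamma\le B_1$,
$$
\omega^2=\frac{B_0^2+2L\,\mathbb E\Delta_T}{B_1^2}\le1+480\,\omega\,(6+2\log^+\omega).
$$
So $\omega$ is bounded by a universal constant, and (8) gives the claim. ∎

## B Missing proofs from Section 5

### B.1 Admissible noise

Call a centered noise law *simple* if it has one of two forms:

1. $\|\xi\|\le\sigma$ almost surely.
2. For some integer $n\ge2$, $\|\xi\|\le\sigma/2$ outside an event of probability $1/n$, on which $\|\xi\|\le Q(n)/2$.

By the definition of $Q$, we have $((Q(n)-m)^+)^2\le nv(m)$ for all $m$ and $n$. Taking $n=1$ shows that the first form satisfies Assumption 4. For the second form, use $(a/2-m)^+\le(a-m)^+/2$: the exceptional event and its complement each contribute at most $v(m)/4$. All noise laws below are simple, so they satisfy Assumptions 3 and 4.

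### B.2 Leaving the minimizer

**Lemma B.1.** *For every integer $n$ exceeding a threshold that depends only on $\sigma/b_0$, there is a simple two-point law $\mu_n$ on $\mathbb R$ with the following property. Run the algorithm on $\mathbb R$ from $s_1=0$ with $g_t=h_t+\zeta_t$, where the $\zeta_t$ are i.i.d. with law $\mu_n$ and*
$$
|h_t|\le\varepsilon_n:=\frac{b_0r(n)}{4n}.
$$
*Then, with probability at least $3/16$,*
$$
|s_{n+1}|\ge\frac{\eta r(n)}8\qquad\text{and}\qquad\max_{t\le n}|\zeta_t|\le\sigma .
$$

*Proof.* Write $r=r(n)$.

**Case $r=\min\{Q(n)/b_0,\sqrt n\}$.** Let $M=b_0r/2$. Take $\zeta=-M/n$ with probability $1-1/n$, and $\zeta=M-M/n$ otherwise. This law is centered. It is simple because $M\le Q(n)/2$ and $M/n\le\sigma/2$.

With probability $(1-1/n)^n\ge1/4$, the first $n$ draws all equal $-M/n$. Since $\varepsilon_n=M/(2n)$, on this event
$$
-\frac{3M}{2n}\le g_t\le-\frac M{2n}\quad(t\le n),\qquad b_n^2\le b_0^2\Big(1+\frac{9r^2}{16n}\Big)\le\Big(\frac{5b_0}4\Big)^2 .
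$$
Thus $s_{n+1}\ge\eta M/(2b_n)\ge\eta r/5$.

**Case $r=\sqrt{\log n}$.** Take $\zeta=\pm\sigma$ with equal probabilities. Put
$$
c_t=\sqrt{b_0^2+\sigma^2t},\qquad Z=\sum_{t=1}^n\frac{\zeta_t}{c_t},\qquad V=\mathbb EZ^2=\sum_{t=1}^n\frac{\sigma^2}{c_t^2}.
$$
For large $n$, we have $V\ge r^2/4$ and $\varepsilon_n\le\sigma/2$. Since $\mathbb EZ^4\le3V^2$, the Paley–Zygmund inequality gives
$$
\Pr(|Z|\ge r/4)\ge\Pr(Z^2\ge V/4)\ge\frac{(3/4)^2}{3}=\frac3{16}.
$$
The triangle inequality in $\mathbb R^{t+1}$ gives $|b_t-c_t|\le\varepsilon_n\sqrt t$. Also $b_t\ge\sigma\sqrt t/2$. Hence
$$
\Big|\frac{g_t}{b_t}-\frac{\zeta_t}{c_t}\Big|\le\frac{\varepsilon_n}{b_t}+\frac{\sigma|b_t-c_t|}{b_tc_t}\le\frac{4\varepsilon_n}{\sigma\sqrt t}.
$$
Summing, $|s_{n+1}/\eta+Z|\le8\varepsilon_n\sqrt n/\sigma=2b_0r/(\sigma\sqrt n)$. This is at most $r/8$ for large $n$, which proves the lemma. ∎

### B.3 Proof of Theorem 5.1

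Set
$$
n=\lceil N\rceil,\qquad R=\frac{\eta r(n)}8,\qquad \varepsilon=\frac{\sigma r(n)}{64\sqrt T}.
$$
For large $T$, Lemma B.1 applies to $n$, and $n\le T/6$, $\varepsilon\le\varepsilon_n$ and $\varepsilon/L\le R/4$.

For $(s,y)\in\mathbb R^2$, let
$$
F(s,y)=\begin{cases}Ls^2/2,&|s|\le\varepsilon/L,\\ \varepsilon|s|-\varepsilon^2/(2L),&|s|>\varepsilon/L.\end{cases}
$$
This function is convex and $L$-smooth. Start at its minimizer $(0,0)$.

At points with $y=0$ and $|s|<R$, the noise is $(\zeta,0)$ with $\zeta\sim\mu_n$. At all other points it is $(0,\zeta')$, with $\zeta'$ uniform on $[-\sigma,-\sigma/2]\cup[\sigma/2,\sigma]$.

Let $\tau$ be the first time at which $|s_\tau|\ge R$. Up to $\tau$, the run coincides with the one in Lemma B.1, so $\Pr(\tau\le n+1)\ge3/16$. We work on this event.

Whenever the second noise law is used, the increment of $y$ is $-\eta\zeta'/\sqrt{A+\zeta'^2}$ for some predictable $A>0$. This increment has no atoms. Almost surely, therefore, $y_t\ne0$ for all $t>\tau$, and the second law is used from time $\tau$ onward.

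At the $j$-th such step, the denominator is at least $\sigma\sqrt j/2$. The total movement of $s$ between times $\tau$ and $T$ is thus at most
$$
\sum_{j=1}^T\frac{2\eta\varepsilon}{\sigma\sqrt j}\le\frac{4\eta\varepsilon\sqrt T}{\sigma}=\frac R2 .
$$
So $s_\tau,\dots,s_T$ have a common sign and magnitude at least $R/2$. There are at most $T/6$ earlier iterates, each with $|s_t|<R$. It follows that $|\bar s_T|\ge5R/12-R/6=R/4$, and hence $F(\bar x_T)\ge\varepsilon R/8$. We conclude that
$$
\mathbb EF(\bar x_T)\ge\frac3{16}\cdot\frac{\varepsilon R}8\ge c\,\frac{\eta\sigma r(N)^2}{\sqrt T}.
$$
The other inequality in the theorem is Jensen's inequality. ∎

### B.4 Proof of Theorem 5.2

Set
$$
n=\lfloor T/4\rfloor,\qquad R=\frac{\eta r(n)}8,\qquad \rho_0=\frac{\eta}{4\sqrt T},\qquad
\lambda=\min\Big\{\frac L{16},\ \frac{\sigma R^2}{2\gamma\eta^3\sqrt T}\Big\}.
$$
For large $T$, Lemma B.1 applies to $n$, and $R\ge2\eta$ and $b_0^2\le\sigma^2T$. Moreover $r(n)^2\ge r(T)^2/5$, because $n\ge T/5$ and $Q(n)^2/n$ is nonincreasing.

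**The function.** Define a bump of variable width $\rho$ by
$$
\Phi(\rho,y)=\begin{cases}2y^2-y^4/\rho^2,&|y|<|\rho|,\\ \rho^2,&|y|\ge|\rho|.\end{cases}
$$
In the first region, writing $q=y/\rho$,
$$
\nabla\Phi=\big(2\rho q^4,\ 4y(1-q^2)\big),\qquad
\nabla^2\Phi=\begin{pmatrix}-6q^4&8q^3\\8q^3&4-12q^2\end{pmatrix}.
$$
In the second region, $\nabla\Phi=(2\rho,0)$. The gradients agree on the boundary and tend to zero at the origin. Hence $\Phi\ge0$ has a $16$-Lipschitz gradient, and
$$
\rho\Phi_\rho\ge0,\qquad y\Phi_y\ge0,\qquad \rho\Phi_\rho+y\Phi_y=2\Phi,\qquad|\Phi_\rho|\le2|\rho|. \tag{9}
$$

Let $k=\gamma/2$, and let $\psi$ be the odd function given by
$$
\psi(u)=(2-k)u-(1-k)u^2\quad(0\le u\le1),\qquad \psi(u)=u^k\quad(u\ge1).
$$
It is increasing and has a Lipschitz derivative. It satisfies $|\psi'|\le2$, and $|\psi\psi''|\le2$ almost everywhere. The expression $u\psi'(u)-k\psi(u)$ equals $(2-k)(1-k)u(1-u)\ge0$ on $[0,1]$ and vanishes for $u\ge1$.

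For $x=(s,y)\in\mathbb R\times\mathbb R^T$, put
$$
\rho(s)=\rho_0\,\psi(2s/R),\qquad F(s,y)=\lambda\sum_{j=1}^T\Phi(\rho(s),y[j]).
$$
Then $F\ge0$, and both $F$ and $\nabla F$ vanish when $y=0$. Take $x_1=x^*=0$.

**Quasar convexity.** Both $s\rho'(s)-k\rho(s)$ and $\Phi_\rho$ are zero or have the sign of $s$. By (9) and $k\le1$,
$$
\langle\nabla F(x),x\rangle=\lambda\sum_j\big(s\rho'\Phi_\rho+y[j]\Phi_y\big)\ge k\lambda\sum_j\big(\rho\Phi_\rho+y[j]\Phi_y\big)=\gamma F(x).
$$

**Smoothness.** We have $|\rho'|\le4\rho_0/R$ and $|\rho\rho''|\le8\rho_0^2/R^2$. At almost every point, the Hessian form of $F$ in a direction $(\alpha,z)\in\mathbb R\times\mathbb R^T$ has absolute value at most
$$
\lambda\sum_{j=1}^T\Big[16\big(\rho'^2\alpha^2+z[j]^2\big)+2|\rho\rho''|\alpha^2\Big]
\le\lambda\Big[\frac{17\eta^2}{R^2}\alpha^2+16\|z\|^2\Big]\le L(\alpha^2+\|z\|^2).
$$
Since $\nabla F$ is locally Lipschitz, it is $L$-Lipschitz.

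**The oracle.** If $y=0$ and $|s|<R$, the noise is $(\zeta,0)$ with $\zeta\sim\mu_n$. Otherwise, it is $\pm\sigma$ with equal probabilities in the first zero coordinate of $y$. If there is no such coordinate, the noise is zero.

**The trajectory.** Let $\tau$ be the first time at which $|s_\tau|\ge R$. By Lemma B.1 with $h_t=0$, with probability at least $3/16$ we have $\tau\le n+1$ and $\|g_t\|\le\sigma$ for all $t<\tau$. We work on this event. Since $F$ is even in $s$, it suffices to treat $s_\tau>0$. Then $R\le s_\tau\le R+\eta\le2R$.

Put $\varepsilon=\sigma R/(4\eta\sqrt T)$, which is at most $\sigma$ because $r(n)\le\sqrt T$. We prove by induction on $j\ge0$ that, at time $t=\tau+j\le T$:

- exactly the first $j$ coordinates of $y_t$ are nonzero, and each has magnitude at least $2\rho_0$;
- $s_\tau-\frac{\eta\varepsilon}{\sigma}\sum_{i=1}^ji^{-1/2}\le s_t\le s_\tau$.

Both statements hold for $j=0$. Suppose they hold up to $j$. Since $2\eta\varepsilon\sqrt T/\sigma=R/2$, we have $s_t\in[R/2,2R]$, and so
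$$
\rho(s_t)=\rho_0(2s_t/R)^{\gamma/2}\in[\rho_0,2\rho_0].
$$
Every nonzero coordinate of $y_t$ is therefore in the flat part of its bump. It follows that $\nabla_yF(x_t)=0$ and
$$
F(x_t)=\lambda j\rho(s_t)^2,\qquad 0\le\partial_sF(x_t)=\frac{\gamma F(x_t)}{s_t}\le\frac{\gamma\lambda\eta^2}{2R}\le\varepsilon. \tag{10}
$$
The noise at time $t$ acts on coordinate $j+1$ of $y$ and is orthogonal to the gradient. Hence
$$
\sigma^2(j+1)\le b_t^2\le b_0^2+T(\sigma^2+\varepsilon^2)\le4\sigma^2T .
$$
That coordinate receives magnitude $\eta\sigma/b_t\ge2\rho_0$, and the other coordinates of $y$ do not move. The coordinate $s$ decreases by an amount between $0$ and $\eta\varepsilon/(\sigma\sqrt{j+1})$. This completes the induction.

For large $T$ we have $T-\tau\ge T/2$, so (10) gives
$$
\frac{\Delta_T}T\ge\frac{\lambda\rho_0^2}T\sum_{j=0}^{T-\tau}j\ge\frac{\lambda\eta^2}{128}
=\frac1{128}\min\Big\{\frac{L\eta^2}{16},\ \frac{\eta\sigma r(n)^2}{128\gamma\sqrt T}\Big\}.
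$$
Multiplying by $3/16$ and using $r(n)^2\ge r(T)^2/5$ proves the theorem. ∎

### B.5 The standard noise classes

To obtain the table, we check two facts for each class of scale $\nu$. First, the class satisfies Assumption 4 with the $Q$ stated in Section 2, which gives the upper bounds. Second, the simple laws of that profile belong to the same class with $\nu$ enlarged by at most a constant factor. Applying Theorems 5.1 and 5.2 at a correspondingly smaller scale then gives lower bounds inside the original class.

**Bounded noise.** Take $v(m)=((\nu-m)^+)^2$. Then $Q(n)=\nu$ for $n\ge1$, and every simple law is bounded by $\nu$.

**Bounded $p$-th moment.** Take $v(m)=\nu^pm^{2-p}$, with $v(0)=\infty$ if $p>2$ and $v\equiv\nu^2$ if $p=2$. The two terms in the definition of $Q(n)$ are equal at $m=\nu n^{1/p}$. One is increasing in $m$ and the other is nonincreasing, so
$$
\nu n^{1/p}\le Q(n)\le2\nu n^{1/p}.
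$$
A simple law has $p$-th moment at most
$$
\max\big\{\sigma^p,\ (\sigma/2)^p+(Q(n)/2)^p/n\big\}\le(2\nu)^p.
$$

**Sub-Weibull noise.** Let $C_\theta=e\sup_{u\ge0}u^2\exp(-u^{1/\theta}/2)$. Then
$$
\mathbb E_t\big[\|\xi_t\|^2\mathbf 1\{\|\xi_t\|>m\}\big]\le v(m):=C_\theta\nu^2\exp\big(-(m/\nu)^{1/\theta}/2\big).
$$
For $n\ge1$, choosing $m=\nu(2\log n)^\theta$ gives $Q(n)\le A_\theta\nu\log^\theta(en)$, where $A_\theta$ depends only on $\theta$. Conversely, if $m\le\nu\log^\theta(en)$, then $\sqrt{nv(m)}\ge\nu\sqrt{C_\theta}\,(n/e)^{1/4}$. Hence $Q(n)=\Theta_\theta(\nu\log^\theta(en))$.

Finally, put $\nu'=2^\theta A_\theta\nu$. A simple law of the first form has $\mathbb E\exp((\|\xi\|/\nu')^{1/\theta})\le\sqrt e$. For the second form,
$$
\mathbb E\exp\big((\|\xi\|/\nu')^{1/\theta}\big)\le\sqrt e\Big(1-\frac1n+\frac1{\sqrt n}\Big)\le\frac54\sqrt e\le e .
$$
So every simple law is sub-Weibull of order $\theta$ and scale $\nu'$. ∎
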